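# On the directed square lattice, the critical commute time is set by cluster resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Skinner's model of selfish routing, congestible and constant-time roads are mixed at random on a directed square lattice. I determine the mean commute time up to constant factors, for all large networks and all road fractions near the percolation threshold, in terms of the width and the electrical resistance of critical clusters. The main step is a proof that this resistance has a single scale and is smaller than the cluster length by a power. Consequently the commute time at and just above the threshold, and the crossover size of the network, are smaller by a power than has been predicted. The argument also proves Redner's scaling law for the conductivity of the resistor–diode network on this lattice, up to constants. Finally, the price of anarchy, averaged over the logarithm of the demand, changes behavior at the same crossover. The existence of critical exponents is not needed for these results and is not proved.

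## I. Introduction

A driver who takes the fastest road makes it slower for everyone else. The resulting loss of efficiency is measured by the price of anarchy (POA), whose worst-case value is well understood [1]. To study its typical value, Skinner [2] introduced a lattice in which a random fraction $p$ of the roads are fast but congestible. His simulations showed that the POA peaks at the directed percolation threshold $p_c$.

He also proposed a scaling theory. In terms of the system size $L$ and the correlation lengths $\xi_\parallel\sim|p-p_c|^{-\nu_\parallel}$ and $\xi_\perp\sim|p-p_c|^{-\nu_\perp}$, it gives the commute time as

$$
\mathcal C\sim L/\xi_\parallel\ \ (p<p_c),\qquad \mathcal C\sim\xi_\perp\ \ (p>p_c),\qquad \mathcal C\sim L^{m}\ \ (p=p_c).\tag{1}
$$

Here $m=\nu_\perp/(\nu_\parallel+\nu_\perp)\approx0.388$, and the regimes meet at $L\sim\xi_\perp\xi_\parallel$. These formulas remain in use [3], although the fit in [2] gave only $m\approx0.31$.

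In this paper I prove a scaling law for $\mathcal C$. It confirms the first formula in (1) and shows that the other two, and the crossover size, are too large by a power. The reason is that (1) treats a cluster of congestible roads as a single chain. In fact traffic splits and rejoins inside the cluster at every scale, so the cost depends on its resistance.

That resistance has long been studied by nonrigorous methods. Redner [4] derived a scaling relation for the conductivity from a node picture, and the exponents have been estimated numerically [5] and by field theory [6]. On the rigorous side, Duminil-Copin, Tassion and Teixeira [7] proved the box-crossing property for critical directed percolation, which is my main input. Đanković, Markering, Miller and Yuan [8] recently obtained tightness and scaling limits for critical *undirected* planar percolation. I know of no earlier up-to-constants resistance estimates in the planar directed case.

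## II. Model

The vertices are the points $(t,y)\in\mathbb Z^2$ with $t+y$ even, and roads lead from $(t,y)$ to $(t+1,y\pm1)$. I call $t$ time and $y$ height. Each road is independently *open* (congestible) with probability $p$ and *closed* (constant) otherwise. An open road takes a time equal to its traffic, and a closed road takes time 1.

The network is the cylinder $0\le t\le2L$, with $y$ taken modulo $2L$. A total traffic $D$ passes from its left end to its right end. The model of [2] has $D=1$.

A *flow* is a random directed path, and its *load* $x_e$ is the probability that it uses the road $e$. When the traffic is $Dx$, the average commute time is $A(x)+DQ(x)$, where

$$
A(x)=\sum_{e\text{ closed}}x_e,\qquad Q(x)=\sum_{e\text{ open}}x_e^2 .
$$

Let $F(D)=\min_x[A(x)+DQ(x)]$, the minimum being over flows across the cylinder. This function is concave, positive and nondecreasing. The minimizing loads on open roads are unique, so $F$ is differentiable and $F'$ is their value of $Q$.

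The equilibrium minimizes $A+DQ/2$ [1,2]. Hence

$$
\mathcal C_{\rm opt}=F(D),\qquad \mathcal C_{\rm eq}=F(D/2)+(D/2)F'(D/2).\tag{2}
$$

The POA, $P(D)=\mathcal C_{\rm eq}/\mathcal C_{\rm opt}$, lies in $[1,4/3]$ [1]. Below, $\mathcal C$ denotes either commute time.

Throughout, $p$ lies in a fixed, sufficiently small neighborhood of $p_c$. The positive constants $c$ and $C$ may change from line to line, but do not depend on $p$, $L$, $D$ or the scale. Other dependence is shown by a subscript, and $\asymp$ means equality up to such constants.

## III. Electrical Circuit Analogy

Replace each open road by a unit resistor in series with an ideal diode, and delete the closed roads. The *resistance* between two sets of vertices is then the least *energy* $Q$ of a flow between them that uses only open roads. It is infinite if no such flow exists.

Write $u\to v$ if an open path leads from $u$ to $v$, and $\mathcal R(u,v)$ for the resistance. It depends only on the roads between the times of $u$ and $v$, and when finite it is at most the difference of these times. If $u\to u'\to v$, then $\mathcal R(u,v)\le\mathcal R(u,u')+\mathcal R(u',v)$. Since loads are nonnegative,

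$$
x\ge\sum_kJ_kx^k\ \text{ with }J_k\ge0\quad\text{implies}\quad Q(x)\ge\sum_kJ_k^2\,Q(x^k).\tag{3}
$$

All *scales* $r$ are powers of 2, at least some constant $r_0$. Appendix A defines a width $w(r)$ and a correlation length $\xi_\parallel$ by a finite-size criterion. For $r\le\xi_\parallel$, boxes of shape $r\times w(r)$ have crossing probabilities bounded away from 0 and 1, and I call such scales *critical*. Put $\xi_\perp=w(\xi_\parallel)$. At $p_c$ every scale is critical, and $w(r)$ is the typical width of a cluster of length $r$ [7].

For a critical scale $r$, define in the full plane:

- $X(r)$, the resistance from the segment $\{0\}\times[0,w(r)]$ to the line $t=r$;
- $W(r)$, the largest $\mathcal R(u,v)$ with $u\in[0,r]\times[0,w(r)]$, $u\to v$, and $v$ at time at most $r$;
- $R(r)$, the median of $X(r)$ given that it is finite.

All of these are evaluated at the given $p$. Note that $X\le W$ whenever $X$ is finite.

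## IV. Results

The first theorem says that the best crossing of a box and its worst pair of connected points have resistances of the same order.

**Theorem 1.** *For all critical scales $r\le Kr$ and all $\lambda\ge1$,*

$$
\mathbb P\big(W(r)>\lambda R(r)\big)\le Ce^{-c\lambda},\qquad \mathbb P\big(X(r)<R(r)/\lambda\big)\le Ce^{-\lambda^c},\tag{4}
$$

$$
cK^{1+c}\,\frac{w(r)}{w(Kr)}\le\frac{R(Kr)}{R(r)}\le CK^{1-c}.\tag{5}
$$

*In particular, $cr^{1+c}/w(r)\le R(r)\le Cr^{1-c}$.*

To see what this suggests for traffic, note that a cluster of length $r$ carries a current of order $Dw(r)/L$. Crossing it takes a time of order $Dw(r)R(r)/L$, and a closed road becomes worth using when this time reaches 1. I therefore define

$$
\ell=\max\{r\text{ critical}:\ Dw(r)R(r)\le L\},\qquad L_c=\xi_\perp R(\xi_\parallel),
$$

with $L_c=\infty$ at $p_c$.

**Theorem 2.** *There is a constant $C_0$ such that, for $p$ near $p_c$ and $1\le D\le L/C_0$,*

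$$
\mathbb E\,\mathcal C\asymp
\begin{cases}
L/\ell, & L/D\le L_c,\\[2pt]
L/\xi_\parallel, & L/D\ge L_c,\ p<p_c,\\[2pt]
D\,\xi_\perp R(\xi_\parallel)/\xi_\parallel, & L/D\ge L_c,\ p>p_c .
\end{cases}\tag{6}
$$

*The lower bounds hold for $\mathcal C$ itself with probability at least $1-e^{-L^c}$. For $p>p_c$ and $L\ge L_c$, the conductance $\sigma$ between the ends of the resistor–diode cylinder satisfies*

$$
\mathbb E\,\sigma\asymp\frac{\xi_\parallel}{\xi_\perp R(\xi_\parallel)}.\tag{7}
$$

Equation (7) is the scaling law given by Redner's node picture [4]. The next statement compares (6) with (1).

**Corollary 3.** *Let $D=1$, let $p$ be near $p_c$, and let $L$ be large.*

*(a) For $p\ne p_c$, the crossover size satisfies $L_c\le C\xi_\perp\xi_\parallel^{1-c}$.*

*(b) For $p>p_c$ and $L\ge L_c$, one has $c\,\xi_\parallel^{c}\le\mathbb E\,\mathcal C\le C\xi_\perp\xi_\parallel^{-c}$.*

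*(c) At $p_c$, let $\ell_0$ be the largest scale with $\ell_0w(\ell_0)\le L$. Then $cL^c\le\mathbb E\,\mathcal C\le CL^{-c}\,(L/\ell_0)$.*

*(d) If $\xi_\parallel=|p-p_c|^{-\nu_\parallel+o(1)}$ and $\xi_\perp=|p-p_c|^{-\nu_\perp+o(1)}$ with positive exponents, then at $p_c$*

$$
\limsup_{L\to\infty}\frac{\log\mathbb E\,\mathcal C}{\log L}<\frac{\nu_\perp}{\nu_\parallel+\nu_\perp}.
$$

*Proof.* Parts (a) and (b), and the lower bound in (c), follow from (6) and the last line of Theorem 1.

At $p_c$ write $\ell=K\ell_0$, where $K\ge1$ because $R(r)\le r$. By Theorem 1 and the width bounds (A2) below,

$$
L\le Cw(\ell)R(\ell)\le CK^2w(\ell_0)\,\ell_0^{1-c}\le CK^2L\,\ell_0^{-c}.
$$

Since $\ell_0\ge c\sqrt L$, this gives $K\ge cL^c$ and proves (c).

For (d), Appendix A shows that $\xi_\perp\asymp w_{p_c}(\xi_\parallel)$. With (A2) this gives $w_{p_c}(r)=r^{\nu_\perp/\nu_\parallel+o(1)}$. Thus $L/\ell_0=L^{\nu_\perp/(\nu_\parallel+\nu_\perp)+o(1)}$, and (c) applies. ∎

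If one also assumes that $R(r)=r^{\phi/\nu_\parallel+o(1)}$ uniformly in $p$, then $\nu_\parallel-\nu_\perp<\phi<\nu_\parallel$, and the corrected exponents are

$$
m=\frac{\nu_\perp+\phi-\nu_\parallel}{\nu_\perp+\phi},\qquad \nu=\nu_\perp+\phi,
$$

where $L_c=|p-p_c|^{-\nu+o(1)}$. The numerator of $m$ is the conductivity exponent, whose numerical estimate $0.63\pm0.05$ [5] gives $m\approx0.27$ and $\nu\approx2.4$. The fits in [2], $0.31$ and $2.62$, lie between these values and the predictions $0.388$ and $2.83$.

The crossover is also visible in the POA. The whole range of demands below $L/L_c$ contributes a bounded amount of inefficiency, whereas above $L/L_c$ every logarithmic interval of a fixed length contributes a positive amount.

**Theorem 4.** *There is a constant $\Lambda$ such that, for $p$ near $p_c$,*

$$
\mathbb E\int_1^{L/L_c}\big(P(D)-1\big)\frac{dD}D\le C\qquad\text{if }L\ge L_c,
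$$

$$
\mathbb E\int_{D_0}^{\Lambda D_0}\big(P(D)-1\big)\frac{dD}D\ge c\qquad\text{if }\max\{1,L/L_c\}\le D_0\le \frac{L}{\Lambda C_0}.
$$

Theorem 1 is proved in Appendices B and C, Theorem 2 in Appendix D, and Theorem 4 in Appendix E.

## V. Conclusion

Near the threshold of the directed square lattice, the commute time is determined up to constants by the length, width and resistance of critical clusters. The resistance cannot be replaced by the length, and this changes the critical scaling of the model.

Several questions are not settled here. I have not shown that $w$ or $R$ follows a power law, nor compared $R(r)$ at different values of $p$. Theorem 4 concerns averages over the demand and does not locate the POA at a single demand. The proofs use planarity, so they do not cover the three-dimensional lattice simulated in [2].

## Appendix A: Box crossings near the threshold

I use the Harris–FKG and BK inequalities in their standard forms [9].

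### Definition of the lengths

Let $f_\parallel(m,n)$ be the probability that the box $[0,n]\times[0,m]$ contains an open path from left to right, called a *lengthwise* crossing. Let $f_\perp(m,n)$ be the probability of one from bottom to top, called an *upward* crossing. Downward crossings have the same probability. Arguments are rounded up to integers.

Put $\alpha=4/5$. The following hold for every $p$; they are Theorem 2.1, Lemma 2.4 and Lemma 3.1 of [7].

1. For some $\varepsilon\in(0,1)$ and some increasing homeomorphism $g_0$ of $[0,1]$,
$$\min\{f_\parallel(m,3n),f_\perp(3m,n)\}\ge g_0\big(\min\{f_\parallel(m,\alpha\varepsilon n),f_\perp(\alpha m,\varepsilon n)\}\big).$$
2. For $\Delta>\delta>1$ there is an increasing homeomorphism $g$ of $[0,1]$ with
$$\max\{f_\parallel(\Delta m,n),f_\perp(m,\Delta n)\}\le g\big(\max\{f_\parallel(\delta m,n),f_\perp(m,\delta n)\}\big).$$
3. There is $\eta_*>0$ such that $\max\{f_\parallel(2m,n),f_\perp(m,2n)\}<\eta_*$ implies $p<p_c$, and $\min\{f_\parallel(m,2n),f_\perp(2m,n)\}>1-\eta_*$ implies $p>p_c$.

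I define the width as [7] does at $p_c$. Let $m$ be the least positive even integer with $f_\perp(\alpha m,\varepsilon r)\le f_\parallel(m,\alpha\varepsilon r)$. Then $m\le Cr$, and $m$ is large if $r_0$ is large. Put

$$a=\max\{f_\parallel(m-2,\alpha\varepsilon r),\ f_\perp(\alpha m,\varepsilon r)\}.$$

Set $w=w(r)=m-2$ if the first term is larger, and $w=m$ otherwise. Apply fact 1 to $(w,r)$, and fact 2 to $(\lceil\alpha m\rceil,\lceil\alpha\varepsilon r\rceil)$ with $\delta=1.1$ and $\Delta$ large. They show that the four numbers

$$
f_\parallel(w,3r)\le f_\parallel(3w,r),\qquad f_\perp(3w,r)\le f_\perp(w,3r)\tag{A1}
$$

all lie in $[g_0(a),g(a)]$.

Fix $\eta_0<\eta_*$, small enough for two uses in Appendix D that involve only absolute constants. There are three possibilities:

- all four numbers are below $\eta_0$, which forces $p<p_c$;
- all four are above $1-\eta_0$, which forces $p>p_c$;
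- neither holds, and then all four lie in $[c_0,1-c_0]$ for a constant $c_0>0$.

Let $\xi_\parallel$ be the largest scale up to which the third possibility always holds. By fact 3 and continuity in $p$, it is infinite at $p_c$ and tends to infinity as $p\to p_c$.

### Growth of the width

For critical scales $r\le Kr$,

$$
cK^c\le w(Kr)/w(r)\le CK^{1-c}.\tag{A2}
$$

For the lower bound, let $r/2$ be critical and consider the four numbers (A1) with an arbitrary $m$ in place of $w$. If $m\ge Kw(r/2)$, cutting into horizontal strips shows that $f_\perp(3m,r)$ and $1-f_\parallel(3m,r)$ are at most $(1-c_0)^{3K}$. If $m\le3w(r/K)$, cutting into time intervals shows the same for $f_\parallel(m,3r)$ and $1-f_\perp(m,3r)$.

Now suppose that the two smaller numbers in (A1) are bounded away from 0, or that the two larger ones are bounded away from 1. Then $3w(r/K)<m<Kw(r/2)$ for a constant $K$, provided $r/K\ge r_0$. Taking $m=w(r)$ gives the lower bound in (A2), and also $w(2\xi_\parallel)\asymp\xi_\perp$. By monotonicity in $p$, the argument applies at $p_c$ with $m=w_p(r)$. Hence $w_p(r)\asymp w_{p_c}(r)$ for $r\le\xi_\parallel(p)$.

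For the upper bound, as in [7], let $h_r$ be the greatest height reached at time $r$ by open paths from $\{0\}\times(-\infty,0]$. Independence of strips gives $\mathbb P(h_r\ge kw)\le(1-c_0)^k$.

Both $\{h_r\ge w\}$ and $\{h_r\le-w\}$ have probability at least $c_0^3$, by FKG. For the first, cross the strips $[-w,0]$ and $[w,2w]$ lengthwise and $[-w,2w]$ upward. For the second, forbid upward crossings of $[0,w]$ and $[-2w,-w]$ and lengthwise crossings of $[-2w,w]$. In particular $\mathbb Eh_r^+\asymp w(r)$.

The variable $h_{2r}$ is stochastically at most a sum of two independent copies of $h_r$. Therefore $\mathbb Eh_{2r}^+\le2\mathbb Eh_r^+-cw\le(2-c)\mathbb Eh_r^+$, which proves (A2).

It follows that $\xi_\parallel<\infty$ for $p\ne p_c$, because connections decay exponentially below $p_c$ and $h_r$ grows linearly above $p_c$ [10].

### Building and blocking paths

Planarity gives the following *switching rule*. Suppose that two paths cross a box lengthwise, and that the box is also crossed upward and downward. Then the union of these four paths leads from the start of either lengthwise path to the end of the other.

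At scale $r$, *slab* $i$ consists of the times $[ir,(i+1)r]$, and *cell* $(i,k)$ is its part with heights in $[kw,(k+1)w]$. Call this cell *linked* if

- $[ir,(i+2)r]\times[kw,(k+1)w]$ has an open lengthwise crossing, and
- $[(i+1)r,(i+2)r]\times[(k-1)w,(k+2)w]$ has open upward and downward crossings.

At a critical scale this has probability at least $c_0^3$. By the switching rule, an open path follows any sequence of linked cells $(i,k_i)$ with $|k_{i+1}-k_i|\le1$.

For each $K$, the following hold at all sufficiently large critical scales $r$.

**(B)** Both $f_\parallel(w,Kr)$ and $f_\perp(Kw,r/K)$ are at least $c_K$.

**(S)** With probability at least $c_K$, the box $[0,Kr]\times[0,Kw]$ contains no open path of duration at least $r/K$ or vertical extent at least $w/K$.

For (B), apply FKG to a horizontal or diagonal chain of linked cells at a scale $s=r/K'$. By (A2), the chain is thin enough and steep enough when $K'$ is large. For (S), use FKG to forbid lengthwise crossings of all $s\times3w(s)$ boxes, and upward and downward crossings of all $3s\times w(s)$ boxes, on a grid covering the region.

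Applying (S) between geometrically growing nested boxes gives, for $Kr$ critical,

$$
\mathbb P\big(\text{an open path of duration }Kr/2\text{ starts on the left side of a given cell}\big)\le CK^{-c}.\tag{A3}
$$

### Sums along paths

Let $N(\gamma)$ count the closed roads of a path $\gamma$. If $\gamma$ starts in a cell $z_0$, let $z_1,z_2,\dots$ be the cells at which it enters the following slabs, with ties broken upward.

**Lemma 5.** *Assume $f_\perp(w,r)\le1-b$. Let $U_z\ge0$ depend only on the slab of the cell $z$, with $\mathbb Ee^{2U_z}\le2$. Then*

$$
\mathbb E\max_\gamma\exp\Big(\sum_{i<n}U_{z_i}-N(\gamma)\Big)\le C_b^{\,n},
$$

*where $\gamma$ ranges over paths that start in $z_0$ and enter $n-1$ further slabs.*

*Proof.* Let $T(z,z')$ be the least number of closed roads needed to go from $z$ to the left side of a cell $z'$ of the next slab. If their rows differ by $d$, the path crosses $d-1$ disjoint strips. Each strip independently has no open crossing in that direction with probability at least $b$. Thus $\mathbb Ee^{-2T}\le(1-b/2)^{d-1}$.

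By Cauchy–Schwarz, $\sum_{z'}\mathbb Ee^{U_z-T(z,z')}\le C_b$. Now sum over sequences of cells and use the independence of slabs. ∎

Two consequences will be used.

**(P1)** Suppose that each cell is *bad* with probability at most a small constant $\eta_1(b)$, and that badness depends only on its slab. Except with probability $e^{-n}$, every path from $z_0$ has at most $(n+N(\gamma))/4$ bad cells among $z_0,\dots,z_{n-1}$. To see this, take $U_z$ to be a large multiple of the indicator of badness and use Markov's inequality.

**(P2)** For open paths starting in any of $Cn$ given cells, $\mathbb E\max_\gamma\sum_{i<n}U_{z_i}\le Cn$, with an empty maximum read as zero. This follows from Jensen's inequality.

Let $Y_z$ be the greatest vertical displacement, in units of $w$, of an open path that starts in $z$ and stays in its slab. At critical scales $Y_z$ has an exponential tail, so (P2) applies to a small multiple of it.

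## Appendix B: The resistance has a single scale

All scales in this appendix are critical. Write $X_z$ and $W_z$ for the translates of $X$ and $W$ to the cell $z$. Fix a small constant $\eta<\min\{c_0/2,\eta_1(c_0)\}$, and set

$$
R_-(r)=\max\{\lambda:\mathbb P(X<\lambda)\le\eta\},\qquad R_+(r)=\min\{\lambda\ge1:\mathbb P(W>\lambda)\le\eta\}.
$$

A flow counted in $X$ can reach at most $Cr$ roads in each of its $r$ columns, so $X\ge c$. Also $\mathbb P(X<\infty)\ge c_0$. Hence

$$c\le R_-\le R\le R_+\le r.$$

The goal is to prove $R_+\le CR_-$. Fix an integer $h$ such that, except with probability $\eta/3$, all open paths from the cell $(0,0)$ stay in $|y|\le hw$ until time $r$.

**Lemma 6.** *For every integer $k\ge1$, $\mathbb P(W>2kR_+)\le2^{-k}$.*

*Proof.* This is a version of Hoffmann-Jørgensen's stopping argument [11]. For cells $z,z'$ of one slab, let $q(z,z')$ be the probability that some $u\in z$ and $u'\in z'$ satisfy $R_+<\mathcal R(u,u')<\infty$. It is at most $\eta$, and it decays exponentially in the distance between the rows. Thus $\sum_{z'}q(z,z')\le1/2$ if $\eta$ is small.

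Suppose that $2kR_+<\mathcal R(u_0,v)<\infty$. Along an open path from $u_0$ to $v$, let $u_{j+1}$ be the first vertex after $u_j$ with $\mathcal R(u_j,u_{j+1})>R_+$. Each such resistance is at most $R_++1\le2R_+$, so $u_1,\dots,u_k$ exist.

Fix a sequence of cells for these vertices, and reveal the roads in time order. Stop when a pair with the required resistance first appears in the first two cells. Then look for the next pair, starting no earlier than that stopping time, and continue. Each search uses only unrevealed roads, so the probability that all succeed is at most the product of the corresponding values of $q$. Summing over sequences gives $2^{-k}$. ∎

Let $W^{(n)}$ be the largest resistance between the ends of an open path that starts in a given cell and meets at most $n$ slabs. Lemmas 5 and 6 give

$$
\mathbb E\exp\big(cW^{(n)}/R_+\big)\le C^n.\tag{B1}
$$

A cell of scale $Kr$ is covered by $CK^2$ cells of scale $r$, and a cell of scale $r$ by $C$ cells of scale $Kr$. Consequently

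$$
cR_+(r)\le R_+(Kr)\le CKR_+(r).\tag{B2}
$$

**Lemma 7.** *For all large $K$,*

$$R_-(Kr)\ge cK^{1+c}\frac{w(r)}{w(Kr)}R_-(r)\ge cK^cR_-(r).$$

*Proof.* Consider the open paths counted in $X(Kr)$, and use cells of scale $r$. Call $z$ bad if $X_z<R_-(r)$. Each of the following statements fails with probability at most $\eta/3$.

- All these paths stay in $|y|\le hw(Kr)$.
- Each enters at most $K/4$ bad cells, by (P1).
- In the first $K/2$ slabs and within that range of heights, at most $M=CK^{1-c}w(Kr)/w(r)$ cells start an open path of duration $Kr/2$, by (A3).

Assume all three, and let $J_z$ be the probability that a given open flow enters its slab at $z$. Over the cells of the first $K/2$ slabs that are not bad, $\sum J_z\ge K/4$, and at most $M$ terms are nonzero. By (3) and Cauchy–Schwarz, $Q\ge R_-(r)(K/4)^2/M$. The second inequality of the lemma follows from (A2). ∎

The next lemma is the main step. A large value of $W$ either comes from smaller scales, or produces obstacles that every sufficiently long open path must cross.

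**Lemma 8.** *For every large power of two $K$ there are a power of two $n$ and a constant $C_K$ such that, if $r\ge C_K$ and $nr$ is critical,*

$$
R_+(r)\le\max\big\{C\log K\cdot R_+(r/K),\ C_KR_-(nr)\big\}.
$$

*Proof.* Write $s=r/K$, $w=w(r)$ and $B=[0,r]\times[-hw,hw]$. Let $H\ge h$ be a large even integer, to be fixed in Step 4 independently of $K$.

**Step 1: Reduction to lowest paths.** Call an open path in $B$ *taut* if it is the lowest open path in $B$ between its endpoints. Subpaths of taut paths are taut, so two taut paths that share two vertices agree between them.

For $1\le i$ and $i+2\le j\le K-1$, a *core of type* $(i,j)$ is the restriction to $[is,js]$ of a taut path defined on $[(i-1)s,(j+1)s]$. For an open path $\pi$ on $[is,js]$, let $\mathcal R(\pi)$ be the resistance from its vertices with times in $[is,(i+1)s]$ to its vertices with times in $[(j-1)s,js]$.

Apply (B1) at scale $s$, with a union bound over $CK^2$ cells. Except with probability $\eta/3$, every open path that starts in $B$ and has duration at most $6s$ has end-to-end resistance at most

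$$\lambda_1=C\log K\cdot R_+(s).$$

A taut path from $u$ to $v$ of longer duration contains a core $\pi$ whose first window is within time $3s$ of $u$ and whose last window is within time $3s$ of $v$. Extend an optimal flow for $\mathcal R(\pi)$ by optimal flows from $u$ and to $v$. Since $\sqrt Q$ is a norm on open loads,

$$\mathcal R(u,v)\le\big(2\sqrt{\lambda_1}+\sqrt{\mathcal R(\pi)}\big)^2\le6\lambda_1+3\mathcal R(\pi).$$

If $R_+(r)\le12\lambda_1$, the lemma holds. Otherwise put $\lambda=R_+(r)/6$, so that $6\lambda_1+3\lambda<R_+(r)$. By the definitions of $R_+$ and $h$, some core has $\mathcal R(\pi)>\lambda$ with probability at least $\eta/3$. Fix a type $(i,j)$ for which this has probability at least $\eta/(3K^2)$.

**Step 2: An obstacle that can be crossed.** Let $G=[is,js]\times[-(H+1)w,(H+1)w]$, and call $G$ a *gate*. It is *resistive* if every open flow that crosses it lengthwise, staying inside it, has energy greater than $\lambda$. Let $\mathcal M$ be this decreasing event. Let $\mathcal G$ be the event that $B$ contains an open path on $[(i-1)s,(j+1)s]$. I claim that

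$$
\mathbb P(\mathcal M\cap\mathcal G)\ge c_K.\tag{B3}
$$

First bound the number $M$ of cores of type $(i,j)$, in the manner used for geodesics in last passage percolation [12]. Let $d$ be the largest number of vertex-disjoint open paths of duration $s$ in $B$. By (S) and BK, $\mathbb P(d\ge k)\le(1-c_K)^k$.

For each starting vertex of a core, choose a taut path on $[(i-1)s,(j+1)s]$ through it. No two of these paths can meet both before and after time $is$. Order them by the relation "strictly below throughout $[(i-1)s,is]$". A chain has at most $d$ elements. The paths of an antichain meet pairwise before time $is$, so they are disjoint afterwards, and there are at most $d$ of them too.

By Dilworth's theorem there are at most $d^2$ starting vertices, and likewise at most $d^2$ final vertices. A core is determined by its endpoints. Thus $M\le d^4$ and $\mathbb EM^2\le C_K$.

Say that a path $\pi$ *seals* $G$ if every open path of duration $s$ in $G$ uses a road of $\pi$. Condition on $\pi$ being open and on all roads outside the times $[is,js]$. Then both

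$$\{\pi\text{ is a core and }\mathcal R(\pi)>\lambda\}\quad\text{and}\quad\{\pi\text{ seals }G\}$$

are decreasing in the remaining roads. The second has probability at least $c_K$, by (S).

Let $M'\le M$ count the paths with both properties. FKG and a sum over $\pi$ give $\mathbb EM'\ge c_K$. Hence $\mathbb P(M'\ge1)\ge(\mathbb EM')^2/\mathbb EM^2\ge c_K$. If such a $\pi$ exists, then $\mathcal G$ holds. Every open crossing of $G$ then meets $\pi$ in its first and last windows, so $\mathcal M$ holds as well. This proves (B3).

**Step 3: Comparing paths that do and do not avoid obstacles.** Place a translate of $G$ at every point of $r\mathbb Z\times w\mathbb Z$. Call a path *allowed* if it is open and crosses no resistive gate lengthwise. I will show that, for a large $n=n(K)$,

$$
\mathbb P\big(\text{an allowed path in }|y|\le hw(nr)\text{ joins }\{0\}\times[0,w(nr)]\text{ to }t=nr\big)<\eta/2.\tag{B4}
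$$

The argument replaces one slab at a time, as in Durrett's proof that the edge speed is strictly increasing [10].

Suppose that (B4) fails. Consider paths from $\{0\}\times(-\infty,0]$ that are open in the first $k$ slabs and allowed in the remaining $n-k$. Let $e_k$ be the expected greatest height they reach at time $nr$. This is nondecreasing in $k$, and $e_n\le Cw(nr)$.

For large $n$, translates of the event in (B4) spaced by a suitable multiple of $w$, of order $w(nr)$, are independent. Searching downward for the first one that occurs gives $e_0\ge-Cw(nr)$. By (A2),

$$
e_n-e_0\le Cn^{1-c}w.\tag{B5}
$$

Let $a_k$ and $\tilde a_k$ be the expected greatest heights after $k$ slabs for open and allowed paths, respectively, from the same half-line. Both sequences start at 0, have increments at most $\mathbb Eh_r^+\le Cw$, and end above $-nw$ when $n$ is large. So there is an absolute constant $C_1$ such that at least half of the indices $k<n$ satisfy

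$$
a_{k+1}-a_k\ge-C_1w,\qquad \tilde a_{n-k}-\tilde a_{n-k-1}\ge-C_1w.\tag{B6}
$$

Step 4 shows that $e_{k+1}-e_k\ge c_Kw$ for each such $k$. For large $n$ this contradicts (B5).

**Step 4: The gain in one slab.** Let $S$ be the set reached by open paths at time $kr$. Shift coordinates by an element of $r\mathbb Z\times w\mathbb Z$ so that the next slab is $[0,r]$ and $\max S\in(-w,0]$. This shift depends only on the past.

Let $S'$ and $S''$ be the sets reached from $S$ at time $r$ by open and allowed paths. For a set $E$ at time $r$, let $Z(E)$ be the greatest height reached from $E$ by allowed paths through the remaining $n-k-1$ slabs. Write $Z_b$ when $E$ is the half-line of heights at most $b$. Then

$$
e_{k+1}-e_k=\mathbb E[Z(S')-Z(S'')],\qquad \mathbb EZ_b=b+\tilde a_{n-k-1}\quad(b\in w\mathbb Z).
$$

Call $[0,r]\times[-Hw,Hw]$ *the strip*. Let $\mathcal A$ be the event that some open path from $S$ stays in the strip throughout $[0,is]$. Let $\Xi$ be the set of endpoints of open paths in the strip on $[js,r]$, and put $\Delta=(Z(\Xi)-Z_{-Hw})^+$. I first show that, for large $H$,

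$$
\mathbb P(\mathcal A)\ge1/2,\qquad\mathbb E\Delta\ge w.\tag{B7}
$$

Let $\mathcal N$ be the event that the slab has no open upward crossing of the heights $[0,Hw]$ or $[-Hw,-Hw/2]$. It fails with probability at most $Ce^{-cH}$. On $\mathcal N$, any open path across the slab from a height at most 0 to a height at least $-Hw/2$ stays in the strip.

The increment $\max S'-\max S$ has mean at least $-C_1w$, and its positive part has mean at most $Cw$. Thus $\max S'\ge-Hw/2$ with probability at least $1-C/H$. Together with $\mathcal N$, this gives the first bound in (B7).

For the second, let $\Xi_0$ be the set reached at time $r$ by open paths from all heights at most 0. Since $\mathbb EZ(\Xi_0)\ge\tilde a_{n-k}$, (B6) gives

$$\mathbb E[Z(\Xi_0)-Z_{-Hw/2}]\ge(H/2-C_1)w.$$

On $\mathcal N$ the difference in brackets is at most $\Delta$. Given the slab, its mean is at most $(\max\Xi_0)^++(H/2+1)w$. By Cauchy–Schwarz, the complement of $\mathcal N$ therefore contributes at most $CHe^{-cH}w$. This proves (B7) and fixes $H$.

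Two more events are needed:

- $\mathcal L$: the strip has open upward and downward crossings during each of $[(i-1)s,is]$ and $[js,(j+1)s]$;
- $\mathcal B$: the slab has no open upward crossing of $[Hw,(H+1)w]$ or of $[-(H+1)w,-Hw]$.

By (B) and FKG, $\mathbb P(\mathcal L)\ge c_K$. Also $\mathbb P(\mathcal B)\ge c_0^2$.

On $\mathcal A\cap\mathcal G\cap\mathcal L$, two uses of the switching rule give $\Xi\subset S'$. On $\mathcal M\cap\mathcal B$, every open path from $S$ that ends above $-Hw$ crosses the resistive gate $G$, so $S''$ lies at heights at most $-Hw$. Hence $Z(S')-Z(S'')$, which is always nonnegative, is at least $\Delta$ when all five events occur.

Condition on the other slabs. Given also the roads in the strip, $\mathcal M$ and $\mathcal B$ are decreasing, $\mathcal B$ is independent of the conditioning, and everything else is determined. So FKG removes $\mathcal B$ at the cost of a factor $\mathbb P(\mathcal B)$.

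Given instead the roads with times in $[is,js]$, the event $\mathcal M$ is determined, while $\Delta$, $\mathcal A$, $\mathcal G$ and $\mathcal L$ are increasing. Of these four, only $\mathcal G$ depends on those roads. A second use of FKG, and the independence of past and future slabs, give

$$
e_{k+1}-e_k\ge\mathbb P(\mathcal B)\,\mathbb P(\mathcal L)\,\mathbb P(\mathcal M\cap\mathcal G)\,\mathbb P(\mathcal A)\,\mathbb E\Delta\ge c_Kw .
$$

This proves (B4).

**Step 5: Conclusion.** By (B4) and the choice of $h$, with probability at least $1-\eta$ every path counted in $X(nr)$ crosses one of at most $Cn^2$ resistive gates. Any open flow then crosses one of them with probability at least $1/(Cn^2)$. By (3), $R_-(nr)\ge\lambda/(Cn^2)^2$. Since $\lambda=R_+(r)/6$, the lemma follows. ∎

*Proof of (4) and the lower bound in (5).* Choose $K$ so large that the factor $cK^c$ in Lemma 7 is at least twice the factor $C\log K$ in Lemma 8. The ratio $\psi(r)=R_+(r)/R_-(nr)$ then satisfies

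$$\psi(r)\le\max\{\psi(r/K)/2,\ C_K\}$$

for large $r$. It is bounded at bounded scales, and hence everywhere. Using (B2) to replace $R_+(r)$ by $R_+(nr)$, we obtain

$$
R_-(r)\asymp R(r)\asymp R_+(r)\tag{B8}
$$

at every critical scale. Lemma 6 now gives the first bound in (4). Lemma 7 gives the lower bound in (5) for large $K$, and (B2) gives it for bounded $K$.

For the second bound in (4), let $K$ be arbitrary and apply (P1) at scale $r/K$. Except with probability $Ce^{-cK}$, every path counted in $X(r)$ stays in $|y|\le Kw(r)$ and enters a cell with $X_z\ge R_-(r/K)$. There are at most $CK^3$ cells in this region. By (3), (B2) and (B8), $X(r)\ge cK^{-7}R(r)$. When $r/K<r_0$, this inequality holds surely, since $X\ge c$ and $R\le r$. Take $K\asymp\lambda^{1/7}$. ∎

## Appendix C: The resistance grows more slowly than the length

By (B2) and (B8), the upper bound in (5) will follow if there is one $K$ with

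$$
R(Ks)\le\tfrac12KR(s)\tag{C1}
$$

whenever $s$ is large and $r=Ks$ is critical. I construct many open paths that are apart for most of their length. They are detours above a lowest crossing, an idea used for chemical distances by Damron, Hanson and Sosoe [13].

Let $\gamma$ be the lowest open lengthwise crossing of $[0,r]\times[0,w(r)]$. It exists with probability at least $c_0$, and all events and expectations involving it are restricted to the event that it does. For a scale $a\le r$, let $\gamma^a$ be the highest open path that agrees with $\gamma$ at all multiples of $a$. Let $t$ be an independent, uniformly chosen multiple of $s$ in $[0,r)$.

**Lemma 9.** *For each $\delta>0$ there is $\Gamma\ge1/\delta$ such that, if $s$ is large and $\Gamma s\le a\le r$, the inequalities*

$$w(a)/\Gamma\le\gamma^a(t)-\gamma(t)\le\Gamma w(a)$$

*fail with probability at most $C\delta$.*

*Proof.* At scale $a$, let $z$ be the cell at which $\gamma$ enters the slab containing $t$. Then $\gamma^a(t)-\gamma(t)\le2Y_zw(a)$, and $\mathbb EY_z\le C$ by (P2). This gives the upper bound.

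Except with probability $C\delta$, the time $t$ is at least $\delta a$ from every multiple of $a$. Take $q$ scales $b\le\delta a/2$ in a geometric progression with a large ratio. The number $q$ and all the ratios $a/b$ will depend only on $\delta$, so that $b\ge s$ if $\Gamma$ is large.

Put $H=\lceil1/\delta\rceil$, and call $b$ *calm* if $|\gamma(t')-\gamma(t)|\le Hw(b)$ whenever $|t'-t|\le2b$. By (P2), each scale fails to be calm with probability at most $C\delta$. So at least $q/2$ scales are calm, except with probability $C\delta$.

Given $\gamma$, the roads above it still have their original independent law. Resample all the other roads. In the new configuration, with heights measured from $\gamma(t)$ in units of $w(b)$, an *arch at scale $b$* consists of

- an open upward crossing of $[t-2b,t-b]\times[-H,H+2]$;
- an open lengthwise crossing of $[t-2b,t+2b]\times[H+1,H+2]$;
- an open downward crossing of $[t+b,t+2b]\times[-H,H+2]$.

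By (B), each arch has probability at least $c_\delta$. By (A2), arches at different scales use disjoint regions when the ratio is large. Thus, for large $q$, some calm scale has an arch except with probability $\delta$.

That arch starts and ends weakly below $\gamma$. Its excursion above $\gamma$ through time $t$ uses only roads that were not resampled, and lies between consecutive multiples of $a$. Hence $\gamma^a(t)-\gamma(t)\ge w(b)\ge w(a)/\Gamma$, once $\Gamma$ is large enough. ∎

*Proof of (C1).* Fix $\epsilon>0$. The lower bound in (5) gives $R(s/K')\le C(K')^{-c}R(s)$. Applying (B1) at scale $s/K'$ therefore shows that $\mathbb Ee^{\theta W(s)/R(s)}\le C_\theta$ for every $\theta$.

So there is $\Theta=\Theta(\epsilon)$ for which (P2) applies to $U_z=W_z\mathbf 1\{W_z>\Theta R(s)\}/(\epsilon R(s))$. For open paths from $\{0\}\times[0,w(r)]$ through $K$ slabs of scale $s$, this gives

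$$
\mathbb E\max\sum_iW_{z_i}\le CKR(s),\qquad
\mathbb E\max\sum_iW_{z_i}\mathbf 1\{W_{z_i}>\Theta R(s)\}\le C\epsilon KR(s).\tag{C2}
$$

Put $M=\lceil1/\epsilon\rceil$ and $\delta=\epsilon/(M\Theta)$, and take $\Gamma$ from Lemma 9. Choose scales $r=a_1>\dots>a_{M+1}=s$ with a fixed ratio, at least $\Gamma$, so large that $w(a_{k+1})\le w(a_k)/(5\Gamma^2)$. This fixes $K$.

By Lemma 9, except with probability $CM\delta$, the heights $\gamma^{a_1}(t),\dots,\gamma^{a_M}(t)$ are at least $4\Gamma w(s)$ apart. By (P2), with the same bound on the exceptional probability, their $M$ cells of scale $s$ all have $Y_z\le\Gamma$. When both statements hold, call the slab starting at $t$ *separated*. In such a slab, open paths from different ones of these $M$ points are disjoint.

In every slab, replace each $\gamma^{a_k}$ by an optimal flow between its endpoints. This flow has energy at most the value $W_k$ of $W$ at its entry cell. Average the $M$ resulting flows. The energy in a separated slab is at most $M^{-2}\sum_kW_k$, and in any other slab it is at most $M^{-1}\sum_kW_k$. By (C2), the expected total is at most

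$$
C\big(1/M+M\delta\Theta+\epsilon\big)KR(s)\le C\epsilon KR(s).
$$

By Markov's inequality, $X(r)\le C\epsilon KR(s)$ with probability at least $c_0/2>\eta$. Hence $R_-(r)\le C\epsilon KR(s)$, where $C$ does not depend on $\epsilon$. Now (B8) gives (C1) for small $\epsilon$, and Theorem 1 is proved. ∎

## Appendix D: The commute time

Put $\rho(r)=w(r)R(r)/r$. By Theorem 1, $w(r)R(r)\ge cr^{1+c}$. Thus $L_c\ge C_0$ near $p_c$, and $\ell\le CL^{1-c}$.

A path moves vertically by at most $r$ in one slab. At scales $r\le2\ell$, each variable used in Lemma 5 therefore has the same law on the cylinder as in the plane. The lemma remains valid there, with one overlapping row if $w$ does not divide $2L$.

If $L/D\le L_c$, the definition of $\ell$, together with (5) and (A2), gives $D\rho(\ell)\asymp L/\ell$. If $L/D\ge L_c$, then $\ell=\xi_\parallel$ and $D\rho(\ell)\le L/\ell$.

### Lower bounds

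Work at scale $\ell$ with $n=\lfloor2L/\ell\rfloor$ slabs, and call $z$ bad if $X_z<R_-(\ell)$. Except with probability $CLe^{-n}$, the conclusion of (P1) holds for all starting cells. Every path then has at least $3n/4-5N(\gamma)/4$ slabs in which it is open and enters at a cell that is not bad.

Consider a flow with $A\le n/5$. For a cell $z$ that is not bad, let $J_z$ be the probability that the flow enters at $z$ and is open in that slab. Then $\sum J_z\ge n/2$, and there are at most $CnL/w(\ell)$ cells. By (3),

$$Q\ge R_-(\ell)\sum_zJ_z^2\ge c\rho(\ell).$$

Consequently

$$
F(D)\ge c\min\{L/\ell,\ D\rho(\ell)\},\qquad\sigma\le C/\rho(\ell).\tag{D1}
$$

This gives the first and third lower bounds in (6).

For the second, work at scale $2\xi_\parallel$, where all four numbers (A1) are below $\eta_0$. Call $z$ bad if $X_z<\infty$, which has probability at most $3\eta_0$. Since $\eta_0$ is small, (P1) applies with $b=1/2$.

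Every slab that a path crosses on open roads is entered at a bad cell. With $n=\lfloor L/\xi_\parallel\rfloor$, we get $n-N\le(n+N)/4$. So every path has $N\ge3n/5$, and $F(D)\ge cL/\xi_\parallel$.

### Upper bounds

I build $J\asymp L/w(\ell)$ paths $\gamma_k$ across the cylinder, one near each row in a fixed quarter of its circumference.

At scale $\ell$, choose each of the three crossings in the definition of a linked cell so as to minimize its number of closed roads. This number has an exponential tail. Indeed, suppose that at least $j$ closed roads are needed. The roads leaving the sets reachable with at most $0,1,\dots,j-1$ closed roads then form $j$ disjoint closed barriers, and BK bounds the probability by $(1-c_0)^j$.

By the switching rule, the crossings along row $k$ contain a path $\gamma_k$. It stays within one row of row $k$, and its number of closed roads in each slab has an exponential tail.

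Cut $\gamma_k$ at slab boundaries and closed roads, and replace each open piece by an optimal flow between its endpoints. In a given slab, let $Q_k$ be the resulting energy and $d_k$ the greatest distance of the flow from row $k$, in units of $w(\ell)$. By (4), the tail of $Y$ and Hölder's inequality, all moments of $Q_k/R(\ell)$ and $d_k$ are bounded.

The inner product of the open loads of flows $k$ and $l$ in this slab therefore has mean at most

$$
\mathbb E\big[\sqrt{Q_kQ_l}\ \mathbf 1\{d_k+d_l\ge c|k-l|-C\}\big]\le\frac{CR(\ell)}{1+|k-l|^2}.
$$

The average of the $J$ flows thus satisfies

$$
\mathbb EA\le CL/\ell,\qquad\mathbb EQ\le C\,\frac L\ell\,\frac{R(\ell)}J\le C\rho(\ell).\tag{D2}
$$

This proves the first two upper bounds in (6).

In the third case the paths can be chosen open. At scale $2\xi_\parallel$, each cell is linked with probability at least $1-3\eta_0$, and the dependence has bounded range. By Liggett, Schonmann and Stacey [14], the linked cells dominate independent site percolation with density as close to 1 as desired, provided $\eta_0$ is small.

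At such densities, Lipschitz percolation [15] gives, above each row $k$, a sequence of occupied sites $(i,k_i)$ with $|k_{i+1}-k_i|\le1$, where each $k_i-k$ has an exponential tail. These sites supply an open path $\gamma_k$. Construct the paths in the plane, coupled to the cylinder on a band of height $2L$. The probability that one strays by more than $L/4$ is at most $CL^2e^{-cL/\xi_\perp}\le e^{-L^c}$. On that event, use the uniform flow, which gives $F(D)\le2L+D$.

Off that event, $A=0$. Since $w(2\xi_\parallel)\asymp\xi_\perp$, the same moment bounds hold at scale $\ell=\xi_\parallel$, and the calculation in (D2) gives $\mathbb EQ\le C\rho(\xi_\parallel)$. This proves the third upper bound.

It also shows that $\sigma\ge c/\rho(\xi_\parallel)$ with probability at least $1/2$. Together with (D1) and the deterministic bound $\sigma\le1$, this proves (7) and completes Theorem 2. ∎

## Appendix E: The price of anarchy

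**Below the crossover.** Put $D_c=L/L_c$. For $p<p_c$, equation (2) gives $P(2u)-1\le uF'(u)/F(u)$. The first integral in Theorem 4 is therefore at most

$$\log\big(2F(D_c)/F(1)\big).$$

For $p>p_c$, let $g(u)=\log(F(u)/u)$, which is nonincreasing. Since $uF'(u)\le F(u)$,

$$P(2u)-1\le2\log P(2u)\le2\big(g(u)-g(2u)\big).$$

The integral telescopes and is at most $2\log2\cdot\log\big(2D_cF(1)/F(D_c)\big)$.

In either case, Theorem 2 shows that the ratio inside the logarithm has bounded mean on an event of probability at least $1-e^{-L^c}$. Off that event the integral is at most $\log L$. This proves the first bound.

**Above the crossover.** For $D\ge D_c$ we have $w(\ell)R(\ell)\asymp L/D$. By (5) and (A2), multiplying $D$ by $\lambda\ge1$ multiplies $L/\ell$ by a factor between $c\lambda^{1/2}$ and $C\lambda^{1-c}$.

Fix a large constant $\lambda$ and write $F_1=F(\lambda D_0)$. By Theorem 2 and Markov's inequality, with probability at least $1/2$,

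$$F(D_0)\le F_1/3,\qquad F(\lambda^2D_0)\le\lambda F_1/3.$$

On this event, concavity gives

$$F'(D_0)\ge\frac{2F_1}{3\lambda D_0},\qquad F'(\lambda^2D_0)\le\frac{F_1}{3\lambda D_0}.$$

By (2),

$$
\big(P(2u)-1\big)F(2u)=\int_u^{2u}\big(F'(u)-F'(v)\big)\,dv\ge\frac u2\big(F'(u)-F'(3u/2)\big).
$$

For $D_0/2\le u\le\lambda^2D_0$ we have $F(2u)\le2\lambda F_1$. Integrating against $du/u$ over this range and telescoping,

$$
\int_{D_0}^{2\lambda^2D_0}\big(P(D)-1\big)\frac{dD}D\ge\frac{D_0\log(3/2)}{8\lambda F_1}\big(F'(D_0)-F'(\lambda^2D_0)\big)\ge\frac{\log(3/2)}{24\lambda^2}.
$$

This proves the second bound with $\Lambda=2\lambda^2$. ∎
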